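\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=orange]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Sml}{\mathcal{S}_{\mu,L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\begin{center}
\Large\bf The Oracle Complexity of Convergence to Stationarity\\ in Wasserstein Distances
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Stochastic gradient methods with constant parameters approach a distribution rather than a point. Can, G\"urb\"uzbalaban and Zhu gave conditions under which Nesterov's method does so in $O(\sqrt\kappa\log(1/\varepsilon))$ steps in Wasserstein distance, for $L$-smooth, $\mu$-strongly convex objectives with $\kappa=L/\mu$. Beyond quadratics, they require small noise. We determine what can be achieved without this requirement by an arbitrary randomized first-order method, which may choose any limit distribution that has the noise floor of Nesterov's method. For gradient variance $\sigma^2$, initial distance $R$, and dimension $d$ at least polynomial in $\kappa R/\varepsilon$, the optimal number of queries is of order
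\[
\min\Big\{\sqrt\kappa\log d,\ \ \sqrt\kappa\log\frac R\varepsilon+\frac{\sigma^2}{\mu^2\varepsilon^2}\Big\}.
\]
If every sample loss is smooth and strongly convex, the last term becomes $\kappa\log(1+\sigma^2/(\mu L\varepsilon^2))$. Nesterov's method with Gaussian restarts attains the accelerated rate at every noise level, with a prefactor polynomial in $d$, and no method can avoid such a prefactor. Without it, no linear rate is possible in the first model, and the rate $(\kappa-1)/(\kappa+1)$ of stochastic gradient descent is exactly optimal in the second.
\end{abstract}

\section{Introduction}

A large part of statistical learning consists of minimizing an expected loss $f(x)=\E\,\ell(x,\theta)$ from sampled gradients. In practice this is often done with a constant stepsize and a constant momentum parameter. The iterates then keep fluctuating, and what converges is their law. The time this takes is the burn-in time of the method: afterwards, the output no longer depends on where the method was started.

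Suppose that $f$ is $L$-smooth and $\mu$-strongly convex, and let $\kappa=L/\mu$. With exact gradients, Nesterov's accelerated gradient (AG) method reduces the error by a constant factor every $O(\sqrt\kappa)$ steps. Gradient descent needs order $\kappa$ steps, and no first-order method improves on the order $\sqrt\kappa$ \cite{Nes04}. With noisy gradients $\hat\nabla f(x,\theta)$, the usual assumptions are that for all $x$,
\begin{align*}
&\textbf{(H1)}\qquad \E\,\hat\nabla f(x,\theta)=\nabla f(x),\\
&\textbf{(H2)}\qquad \E\,\|\hat\nabla f(x,\theta)-\nabla f(x)\|^2\le\sigma^2 .
\end{align*}
In regularized risk minimization one often knows in addition that
\[
\textbf{(H3)}\qquad \hat\nabla f(x,\theta)=\nabla_x\ell(x,\theta),\ \text{ where each $\ell(\cdot,\theta)$ is $L$-smooth and $\mu$-strongly convex.}
\]

Under a samplewise assumption of this kind, \cite{DDB20} showed that the law of stochastic gradient descent (SGD) comes within $\varepsilon$ of its stationary distribution in $O(\kappa\log(1/\varepsilon))$ steps, in the $2$-Wasserstein distance. Can, G\"urb\"uzbalaban and Zhu \cite{CGZ19} asked whether momentum shortens this time. They obtained $O(\sqrt\kappa\log(1/\varepsilon))$ for quadratics with additive i.i.d.\ noise. For general $f$ under (H1)--(H2), they state the rate $1-1/(8\sqrt\kappa)$ for the accelerated stochastic gradient (ASG) method. This statement assumes that the noise has a positive continuous density, and that $\sigma^2$ is below a threshold determined by a minorization property of that density. Whether acceleration survives at a general noise level, for ASG or for some other method, was not settled.

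Later work has concentrated on particular recursions. Conditions on the parameters under which Nesterov-type chains contract were given in \cite{Wu26,Sha26}. In the other direction, \cite{Bou26,Sha26} ruled out acceleration for samplers whose deterministic part is the heavy ball method. Their proofs use the cycles found in \cite{GTD25}, and so do not apply to methods that converge globally without noise. Nearby AG trajectories can separate exponentially fast on convex functions \cite{AK21}, and no linear time-invariant method can be certified to beat gradient descent from the sector condition alone \cite{LS20}. These two facts limit proofs by synchronous coupling, but they do not bound the distance between laws.

Lower bounds for arbitrary algorithms are known for neighbouring tasks. In stochastic optimization the output must be nearly optimal (see e.g.\ \cite{WS21}), and in reproducible optimization two runs must return nearby points \cite{AJJ22}. In sampling the limit law is prescribed, and \cite{CDL23} proved a lower bound of $\tilde\Omega(\min\{\sqrt\kappa\log d,d\})$ queries for Gaussian targets. In machine unlearning, two output laws must be indistinguishable in the sense of differential privacy \cite{VLNS25}. None of these bounds applies here, because the method chooses its own limit law and only has to approach it in a transport distance.

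\textbf{Contributions:}
We find the number of gradient queries needed to converge in distribution, up to absolute constants, over all randomized adaptive methods.

First, we show that the small-noise and density assumptions can be dispensed with. If ASG is restarted from a Gaussian perturbation of its current point every $O(\sqrt\kappa\log(d\kappa))$ steps, it converges to a unique stationary law at the rate $e^{-1/(8\sqrt\kappa)}$ under (H1)--(H2) alone (Theorem \ref{thm:restart}). The price is a prefactor of order $\sqrt{d\kappa}$.

Second, and this is the main result, we show that every method must pay a price of this kind (Theorem \ref{thm:lower}). Under (H1)--(H2), no dimension-free bound decays faster than $\sigma/(\mu\sqrt N)$ in the number $N$ of queries. Under (H1)--(H3), the best dimension-free rate is exactly that of SGD, and any faster rate requires a prefactor polynomial in $d$. Both statements hold for every $\sigma>0$.

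Third, we combine the two directions into a formula for the complexity (Theorem \ref{thm:minimax}). To our knowledge, these are the first lower bounds on convergence to stationarity that are not tied to a family of recursions.

\section{Preliminaries}

\subsection{Notation}
For $0<\mu<L$, let $\Sml$ be the set of $L$-smooth, $\mu$-strongly convex functions on $\R^d$. The minimizer of $f\in\Sml$ is $x_*$, and $f_*=f(x_*)$. The norm $\|\cdot\|$ is Euclidean, $\W_1$ and $\W_2$ are the corresponding Wasserstein distances, and $t_+=\max\{t,0\}$. The constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. We assume $\sigma>0$ and set
\[
\rho_{GD}:=\frac{\kappa-1}{\kappa+1},\qquad
\rho_{HB}:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
r_{GD}:=\frac{\sigma}{\sqrt{\mu L}},\qquad
r_{AG}:=2\kappa^{1/4}r_{GD}.
\]

\subsection{ASG method}
With the standard parameters, ASG started at rest ($x_{-1}=x_0$) is the recursion
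\begin{equation}\label{eq:asg}
x_{k+1}=y_k-\tfrac1L\hat\nabla f(y_k,\theta_{k+1}),\qquad
y_k=x_k+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(x_k-x_{k-1}),
\end{equation}
where the $\theta_k$ are i.i.d. Under (H1)--(H2) it satisfies
\begin{equation}\label{eq:asg-bound}
\E\|x_k-x_*\|^2\le\frac2\mu\big(\E f(x_k)-f_*\big)\le(\kappa+1)e^{-k/\sqrt\kappa}\|x_0-x_*\|^2+\frac{r_{AG}^2}2 .
\end{equation}
This is the suboptimality bound of \cite{CGZ19}. It needs no smallness of $\sigma$, and we recall its proof in Appendix \ref{app:upper}. We refer to $r_{AG}$ as the noise floor of ASG.

\subsection{General first-order methods}
A \emph{problem} consists of $f\in\Sml$, a measurable oracle $\hat\nabla f(x,\theta)$, and a law for $\theta$. Given $d,\mu,L,\sigma$, let $\cO_1$ be the class of problems satisfying (H1)--(H2), and let $\cO_2\subset\cO_1$ be the class satisfying (H1)--(H3).

A \emph{method with $N\ge1$ queries} receives an initial point $x_0$ and produces points $y_1,\dots,y_{N+1}\in\R^d$. Each $y_k$ is a measurable function of $x_0$, of a random seed, and of the answers $\hat\nabla f(y_j,\theta_j)$ for $j<k$. The $\theta_j$ are i.i.d.\ and independent of the seed. The output is $y_{N+1}$, and its law is denoted by $\nu_N(x_0)$. The method may depend on all numerical parameters, but not on the problem. We assume nothing about linearity, memory or time-homogeneity.

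\begin{definition}
A method is \emph{$(R,r,\varepsilon)$-mixing} on a class if, for every problem in the class, there is a probability measure $\pi$ such that
\[
\int\|x-x_*\|\,\pi(dx)\le r,\qquad\text{and}\qquad
\W_1(\nu_N(x_0),\pi)\le\varepsilon\quad\text{whenever }\|x_0-x_*\|\le R .
\]
\end{definition}

The first condition excludes methods that ignore $f$. For a Markov chain on pairs $(x_k,x_{k-1})$, as in \cite{CGZ19}, one takes for $\pi$ the first marginal of the stationary law. Our lower bounds therefore apply to such chains.

\section{Accelerated linear convergence at every noise level}\label{sec:upper}

Set
\[
T:=\big\lceil4\sqrt\kappa\log\big(9d(\kappa+1)\big)\big\rceil,\qquad \gamma:=e^{-T/(4\sqrt\kappa)} .
\]
\emph{ASG with Gaussian restarts} is the following Markov chain. Given $X_n$, draw $Y_n\sim\mathcal N\big(X_n,(2r_{AG}/\gamma)^2I_d\big)$, run $T$ steps of \eqref{eq:asg} from rest at $Y_n$, and call the result $X_{n+1}$.

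Adding Gaussian noise and then optimizing again is a familiar device in machine unlearning \cite{NRS21,VLNS25}, and a recovery phase logarithmic in $d$ appears in \cite{NRS21}. Here the perturbation supplies the minorization that \cite{CGZ19} asks of the gradient noise. The proof is a coupling in the style of \cite{HM11}.

\begin{theorem}\label{thm:restart}
For every problem in $\cO_1$, the chain $(X_n)$ has a unique stationary distribution $\pi$. It satisfies $\int\|x-x_*\|^2d\pi\le r_{AG}^2$ and $\int f\,d\pi-f_*\le2\sqrt\kappa\sigma^2/L$. If $X_0=x_0$, then after $N=nT$ queries,
\[
\W_2\big(\mathrm{Law}(X_n),\pi\big)\le\big(2\|x_0-x_*\|^2+6r_{AG}^2\big)^{1/2}\,e^{-N/(8\sqrt\kappa)} .
\]
For arbitrary $N$, the output $X_{\lfloor N/T\rfloor}$ satisfies this bound with an extra factor $5\sqrt{d\kappa}$.
\end{theorem}

We will compare this with two bounds that do not involve $d$. Both are essentially known, the first from \cite{Lan12,GL13} and the second from \cite{DDB20}. We include proofs of the forms that we need.

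\begin{proposition}\label{prop:known}
(i) Let $0<\delta\le R$. There is a method with $O\big(\sqrt\kappa\log(2R/\delta)+\sigma^2/(\mu\delta)^2\big)$ queries whose output $x$ satisfies $\E\|x-x_*\|^2\le\delta^2$ for every problem in $\cO_1$, whenever $\|x_0-x_*\|\le R$.

(ii) For every problem in $\cO_2$, one step of SGD with stepsize $2/(L+\mu)$ contracts $\W_2$ by the factor $\rho_{GD}$. Its stationary law satisfies $\int\|x-x_*\|^2d\pi\le r_{GD}^2$.
\end{proposition}

\section{Lower bounds for arbitrary methods}\label{sec:lower}

\subsection{The main lower bound}
Our construction gives up a small fraction of the curvature range $[\mu,L]$. Fix $\iota\in(0,1/2]$ such that $K:=(1-\iota)\kappa-1-\iota$ is positive, and let
\[
q:=\frac K{K+2},\qquad \rho:=\frac{\sqrt{K+1}-1}{\sqrt{K+1}+1}.
\]
As $\iota\to0$, we have $q\to\rho_{GD}$ and $\rho\to\rho_{HB}$. Define $\Phi_k>0$ for $k\ge0$ by
\begin{equation}\label{eq:Phi}
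\Phi_k^2:=\frac4{R^2}+
\begin{cases}
4k\mu^2/\sigma^2&\text{for the class }\cO_1,\\[2pt]
(q^{-2k}-1)\big(4/R^2+2\mu L/\sigma^2\big)&\text{for the class }\cO_2.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:lower}
Let $R,r,\varepsilon>0$ and $\Lambda:=R+r+\sigma/\mu$. Suppose that
\begin{equation}\label{eq:hyp}
\varepsilon\le\frac1{20\,\Phi_N}\qquad\text{and}\qquad
d\ge10^{12}\,\iota^{-2}\kappa^2(N+1)^7\,(\Lambda/\varepsilon)^4\,\rho^{-4N}.
\end{equation}
Then no method with $N$ queries is $(R,r,\varepsilon)$-mixing on the corresponding class.
\end{theorem}

The proof is in Appendix \ref{app:lower}, and its plan is as follows. We place the minimizer very far from the origin, at the end of a chain of hidden directions that cannot be traversed in $N$ queries. A method must then build its output from its initial point. We compare two initial points, which differ by a small component in a second hidden subspace. A query with such a component triggers noise in a fresh direction of that subspace. A query without one reveals nothing about the end of the chain. As a result, one run keeps a trace in the second subspace, while the other run never finds it.

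Nesterov's tridiagonal quadratic \cite{Nes04} is not suitable as the chain. A method could shrink its initial point until no noise is triggered, and then rescale the answer. We therefore add an order constraint to the dual variables of that quadratic. The resulting function ignores small multiples of its minimizer, answers larger multiples within a controlled subspace, and does both stably under perturbations (Lemma \ref{lem:chain}).

\subsection{Dimension-free rates}

\begin{corollary}\label{cor:free}
Fix $\mu,L,\sigma,R,r,\varepsilon$ and $N$. Suppose that in every dimension some method with $N$ queries is $(R,r,\varepsilon)$-mixing. Then
\[
\varepsilon\ge\frac1{60}\min\Big\{R,\frac\sigma{\mu\sqrt N}\Big\}\quad\text{for }\cO_1,\qquad\qquad
\varepsilon\ge\frac1{50}\min\{R,r_{GD}\}\,\rho_{GD}^N\quad\text{for }\cO_2 .
\]
\end{corollary}

By Proposition \ref{prop:known}, SGD achieves $\varepsilon=(R+r_{GD})\rho_{GD}^N$ on $\cO_2$ with $r=r_{GD}$. Its rate is thus exactly optimal. When $R=r_{GD}$, its error is within a factor $100$ of the best dimension-free guarantee for every $N$. The corollary also shows that the small-noise hypothesis of \cite{CGZ19} cannot be replaced by a bound on $\sigma$ in terms of $\mu$ and $L$ alone, whatever the method, unless the prefactor grows with $d$. The next result quantifies this growth.

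\begin{corollary}\label{cor:prefactor}
Fix $\mu,L,\sigma,R,r$ and $0<\varrho<\rho_{GD}$. Suppose that for all $d$ and $N$, some method with $N$ queries is $(R,r,A_d\varrho^N)$-mixing on $\cO_2$. Then
\[
\liminf_{d\to\infty}\frac{\log A_d}{\log d}\ge\frac{\log(\rho_{GD}/\varrho)}{4\log\big(1/(\rho_{GD}\rho_{HB})\big)}>0 .
\]
\end{corollary}

For $\varrho=e^{-1/(8\sqrt\kappa)}$ this exponent tends to $1/64$ as $\kappa\to\infty$, while Theorem \ref{thm:restart} achieves the exponent $1/2$.

\begin{remark}
A density assumption does not help. Our oracles are continuous in $x$, and $\theta$ takes finitely many values. Build them with variance $\sigma^2/2$, and add independent $\mathcal N(0,\frac{\sigma^2}{2d}I_d)$ noise to each answer. The new problems are in the same class, and their answers have a positive, jointly continuous density. A method could have added this noise by itself. Hence the lower bounds, with $\sigma^2/2$ in place of $\sigma^2$, hold for oracles with such densities.
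\end{remark}

\section{The optimal complexity}\label{sec:minimax}

Let $N_j^*$ be the least $N$ for which some method with $N$ queries is $(R,r_{AG},\varepsilon)$-mixing on $\cO_j$. Define
\[
Q_1:=\frac{\sigma^2}{\mu^2\varepsilon^2},\qquad Q_2:=\kappa\log\Big(1+\frac{\sigma^2}{\mu L\varepsilon^2}\Big).
\]

\begin{theorem}\label{thm:minimax}
There is an absolute constant $C$ such that, if $\kappa\ge2$, $R\ge\max\{r_{AG},C\varepsilon\}$ and $d\ge(\kappa R/\varepsilon)^C$, then
\[
N_j^*=\Theta\Big(\min\Big\{\sqrt\kappa\log d,\ \ \sqrt\kappa\log\frac R\varepsilon+Q_j\Big\}\Big),\qquad j=1,2 .
\]
The upper bounds also hold with $\W_2$ in place of $\W_1$.
\end{theorem}

This identifies the noise level that acceleration tolerates. Under (H1)--(H2), a count of $O(\sqrt\kappa\log(R/\varepsilon))$ queries is attainable in all dimensions if and only if $\sigma^2=O(\mu^2\varepsilon^2\sqrt\kappa\log(R/\varepsilon))$. In that regime, the same number of queries already locates $x_*$ to within $\varepsilon$.

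The theorem also says when SGD can be beaten. For example, let $\kappa$ be large, $R=r_{AG}$ and $\varepsilon=R/\kappa$. Then $N_2^*=\Theta(\min\{\sqrt\kappa\log d,\kappa\log\kappa\})$, and SGD attains the second term. The gain over SGD is of order $\sqrt\kappa$ in polynomial dimension, and it disappears when $\log d$ reaches order $\sqrt\kappa\log\kappa$.

\section{Conclusion}
We have determined how quickly a stochastic first-order method can forget its initial point on smooth strongly convex problems. The accelerated rate is available at every noise level, after a delay of order $\sqrt\kappa\log d$. The only ways around this delay are, up to constants, to estimate the minimizer itself or, for smooth strongly convex samples, to contract at the rate of SGD. The noise in our hard problems depends on the query point, as (H1)--(H3) allow. We have not settled whether the bound for $\cO_2$ holds for all methods under additive i.i.d.\ noise, nor the best constant in front of $\sqrt\kappa\log d$.

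\appendix

\section{Proofs of Results in Section \ref{sec:upper}}\label{app:upper}

The methods of Section \ref{sec:upper} commute with translations, so we take $x_*=0$ and $f_*=0$. We begin with a standard one-step estimate.

\begin{lemma}\label{lem:step}
Assume (H1)--(H2). For $y,v\in\R^d$ and $x^+=y-\hat\nabla f(y,\theta)/L$,
\[
\E\Big[f(x^+)+\frac L2\|x^+-v\|^2\Big]\le f(v)+\frac{L-\mu}2\|y-v\|^2+\frac{\sigma^2}L .
\]
\end{lemma}

\begin{proof}
Let $g=\nabla f(y)$. Smoothness gives $\E f(x^+)\le f(y)+(\sigma^2-\|g\|^2)/(2L)$. Expanding the square gives
\[
\tfrac L2\E\|x^+-v\|^2\le\tfrac L2\|y-v\|^2+\langle g,v-y\rangle+(\sigma^2+\|g\|^2)/(2L).
\]
Add the two, and use $f(y)+\langle g,v-y\rangle\le f(v)-\frac\mu2\|y-v\|^2$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:asg-bound}]
Put $t=1/\sqrt\kappa$, $z_k=x_{k-1}+(x_k-x_{k-1})/t$ and $v=(1-t)x_k$. Then $x_{k+1}-v=tz_{k+1}$ and $y_k-v=t(z_k+tx_k)/(1+t)$. By convexity of $\|\cdot\|^2$ and strong convexity of $f$,
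\[
\tfrac{L-\mu}2\|y_k-v\|^2\le\tfrac\mu2(1-t)\big(\|z_k\|^2+t\|x_k\|^2\big),\qquad
f(v)\le(1-t)f(x_k)-\tfrac\mu2t(1-t)\|x_k\|^2 .
\]
By Lemma \ref{lem:step}, $\mathcal E_k:=\E[f(x_k)+\frac\mu2\|z_k\|^2]$ satisfies $\mathcal E_{k+1}\le(1-t)\mathcal E_k+\sigma^2/L$. Iterate this, and use $\mathcal E_0\le\frac{L+\mu}2\|x_0\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:restart}]
Write $r=r_{AG}$, $s=2r/\gamma$ and $a=(\kappa+1)\gamma^4$. The choice of $T$ gives $\gamma\le1/(9d(\kappa+1))$. Hence $a\le\gamma^3/(9d)$ and $ads^2\le4\gamma r^2/9$. By \eqref{eq:asg-bound},
\begin{equation}\label{eq:epoch}
\E\big[\|X_{n+1}\|^2\,\big|\,Y_n\big]\le\tfrac2\mu\E\big[f(X_{n+1})\,\big|\,Y_n\big]\le a\|Y_n\|^2+r^2/2,
\end{equation}
and therefore
\begin{equation}\label{eq:moment}
\E\|X_{n+1}\|^2\le\tfrac2\mu\E f(X_{n+1})\le\tfrac14\E\|X_n\|^2+\tfrac34r^2 .
\end{equation}

Couple two chains at $x$ and $x'$ as follows. Draw $(Y,Y')$ from a maximal coupling of the two Gaussians, and then run both epochs with the same samples, independent of $(Y,Y')$. We have
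\[
\mathbb P(Y\ne Y')\le\frac{\|x-x'\|}{2s}\le\frac{\gamma(\|x\|+\|x'\|)}{4r},
\]
and the new states $X,X'$ agree when $Y=Y'$. Let $\Delta(x,x')=\mathbf 1_{x\ne x'}(2r^2+\|x\|^2+\|x'\|^2)$. For $x\ne x'$ we have $r(\|x\|+\|x'\|)\le\Delta(x,x')/2$, so \eqref{eq:epoch} gives
\[
\E\Delta(X,X')\le3r^2\,\mathbb P(Y\ne Y')+a\big(\|x\|^2+\|x'\|^2+2ds^2\big)\le\big(\tfrac38+\tfrac49\big)\gamma\,\Delta(x,x').
\]
Chains that have met stay together. Thus $\E\Delta(X_n,X_n')\le\gamma^n\E\Delta(X_0,X_0')$.

Take $X_0=x_0$, and let $X_0'$ have the law of $X_1$. Since $\Delta\ge2r^2\mathbf 1_{x\ne x'}$, the total variation distances between consecutive laws of $X_n$ are summable. So these laws converge in total variation to a law $\pi$, which is necessarily stationary. The coupling also shows that $\pi$ does not depend on $x_0$, which gives uniqueness. By \eqref{eq:moment}, $\limsup_n\E\|X_n\|^2\le r^2$, and truncation gives $\int\|x\|^2d\pi\le r^2$. Applying \eqref{eq:moment} to the stationary chain gives $\int f\,d\pi\le\mu r^2/2=2\sqrt\kappa\sigma^2/L$.

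Finally, take $X_0'\sim\pi$. Since $\|x-x'\|^2\le2\Delta(x,x')$, we get $\W_2^2(\mathrm{Law}(X_n),\pi)\le2\gamma^n(\|x_0\|^2+3r^2)$. The last claim follows from $e^{T/(8\sqrt\kappa)}\le e^{1/8}\sqrt{9d(\kappa+1)}\le5\sqrt{d\kappa}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:known}]
(i) With $t_k=2/(k+2)$ and $z_0=x_0$, iterate
\[
y_k=(1-t_k)x_k+t_kz_k,\qquad x_{k+1}=y_k-\hat g_k/L,\qquad z_{k+1}=x_k+(x_{k+1}-x_k)/t_k,
\]
where $\hat g_k$ is the average of $M$ answers at $y_k$. Lemma \ref{lem:step} with $v=(1-t_k)x_k$ gives
\[
\E\Big[\frac{f(x_{k+1})}{t_k^2}+\frac L2\|z_{k+1}\|^2\Big]\le\E\Big[\frac{1-t_k}{t_k^2}f(x_k)+\frac L2\|z_k\|^2\Big]+\frac{\sigma^2}{LMt_k^2}.
\]
Since $t_0=1$ and $(1-t_k)/t_k^2\le1/t_{k-1}^2$, summing over $k<S$ yields
\[
\E f(x_S)\le\frac{2L\|x_0\|^2}{(S+1)^2}+\frac{S\sigma^2}{LM}.
\]
For $S=\lceil4\sqrt\kappa\rceil$, this implies $\E\|x_S\|^2\le\frac14\|x_0\|^2+2S\sigma^2/(\mu LM)$. Run $\lceil\log_2(R^2/\delta^2)\rceil$ such stages in succession, with $M_j=\lceil2^{j+2}S\sigma^2/(\mu LR^2)\rceil$ in stage $j$. By induction, the mean squared error after stage $j$ is at most $2^{-j}R^2$. The total cost $S\sum_jM_j$ is as claimed.

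(ii) Let $\alpha=2/(L+\mu)$. For any $\ell\in\Sml$, the map $x\mapsto x-\alpha\nabla\ell(x)$ is $\rho_{GD}$-Lipschitz. Using the same sample in two chains gives the contraction, and Banach's fixed point theorem gives $\pi$. One step satisfies $\E\|x^+\|^2\le\rho_{GD}^2\|x\|^2+\alpha^2\sigma^2$, and $\alpha^2\sigma^2/(1-\rho_{GD}^2)=r_{GD}^2$.
\end{proof}

\section{Proofs of Results in Section \ref{sec:lower}}\label{app:lower}

Set $m=\mu/(1-\iota)$ and $s=\sigma/m$. Define $\omega\in(0,\pi/2)$ by $\sin^2\omega=1/(K+2)$. We will use the elementary relations
\begin{gather}
\mu\le m\le2\mu,\qquad m(1+K+\iota)=L,\qquad \frac{4\rho}{(1-\rho)^2}=K,\qquad 1-\rho\ge\frac1{\sqrt\kappa},\qquad \sin\omega\ge\frac1{\sqrt{2\kappa}},\notag\\
\frac1{\cos^2\omega}\Big(\frac1{K\sin\omega}+\sin\omega\Big)^2=\frac{4(K+1)}{K^2}=q^{-2}-1 .\label{eq:angle}
\end{gather}
We also use a standard fact. The conjugate of a proper, closed, $(1/K)$-strongly convex function is convex and $K$-smooth, and its gradient is the maximizer in its definition.

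\subsection{The chain and the noise}

Fix $n\ge1$ and $b_0,\tau>0$. Let $b=(b_1,\dots,b_n)$ with $b_j=b_0\rho^j$, and put $b_{n+1}=0$. Let $V_k\subset\R^n$ be the span of the first $k$ coordinate vectors, with $V_0=\{0\}$. For $w\in\R^n$, put $w_0=b_0$ and $w_{n+1}=0$. For $1\le j\le n+1$, define
\[
h_j=b_{j-1}-b_j,\qquad F_j=\frac{b_0\rho^j}{1-\rho},\qquad
t_j(w)=\frac{w_{j-1}-w_j}{h_j}-\tau\Big(3-\frac{j-1}n\Big).
\]
The chain function is
\[
G(w):=\max_{1\ge\lambda_1\ge\dots\ge\lambda_{n+1}\ge0}\ \sum_{j=1}^{n+1}F_jh_j\Big(\lambda_j\,t_j(w)-\frac{\lambda_j^2}2\Big).
\]
With $\tau=0$ and no constraint on $\lambda$, this would be a tridiagonal quadratic of Nesterov's type. With the constraint, the maximizer is a weighted isotonic regression of the data $t_j(w)$. The proof below uses the classical fact that such a regression pools adjacent violators \cite{BBBB72}.

\begin{lemma}\label{lem:chain}
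\begin{itemize}
\item[(a)] $G$ is convex and $K$-smooth, and $\|\nabla G\|\le\sqrt\kappa\,\|b\|$ everywhere.
\item[(b)] $\|\nabla G(b)+b\|\le3\tau\|b\|$.
\item[(c)] Let $\eta\le\tau(1-\rho)b_n/(4n)$, $1\le k\le n$ and $a\in\R$. If $\dist(w,ab+V_{k-1})\le\eta$, then
\[
\nabla G(w)\in-\lambda b+V_k\qquad\text{for some }\ 0\le\lambda\le\min\{1,(a-\tau)_+\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) As a function of $t=(t_j)$, the maximum is convex and $1$-smooth for the norm $(\sum_jF_jh_jt_j^2)^{1/2}$. We have $F_j/h_j\le\rho/(1-\rho)^2=K/4$ for every $j$. Hence an increment $v$ of $w$, with $v_0=v_{n+1}=0$, changes $t$ by a vector of squared norm
\[
\sum_j\frac{F_j}{h_j}(v_{j-1}-v_j)^2\le K\|v\|^2 .
\]
This proves smoothness. In terms of the maximizer $(\lambda_j)$,
\begin{equation}\label{eq:gradG}
\partial_jG(w)=F_{j+1}\lambda_{j+1}-F_j\lambda_j,\qquad\text{and}\qquad F_j-F_{j+1}=b_j\qquad(1\le j\le n).
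\end{equation}
In particular $|\partial_jG|\le F_j=b_j/(1-\rho)\le\sqrt\kappa\,b_j$.

For the other two parts we record three optimality conditions. Suppose that $\lambda_j>\lambda_{j+1}$. Then slightly lowering $\lambda_j$ is feasible, and so is slightly raising $\lambda_{j+1}$. This forces $t_j\ge\lambda_j>\lambda_{j+1}\ge t_{j+1}$. Arguing in the same way at the two ends, we obtain
\begin{equation}\label{eq:pool}
t_j\le t_{j+1}\Rightarrow\lambda_j=\lambda_{j+1},\qquad
\lambda_1<1\Rightarrow\lambda_1\ge t_1,\qquad
\lambda_{n+1}>0\Rightarrow\lambda_{n+1}\le t_{n+1}.
\end{equation}

(b) The numbers $t_j(b)=1-\tau(3-\frac{j-1}n)$ increase with $j$. By \eqref{eq:pool}, all $\lambda_j$ equal some $\lambda\in[1-3\tau,1]$. Then \eqref{eq:gradG} gives $\nabla G(b)=-\lambda b$.

(c) For $k\le j\le n+1$ we have $|w_j-ab_j|\le\eta$. Also $h_j\ge(1-\rho)b_n$ for all $j$. So for $j\ge k+1$, the quotient $(w_{j-1}-w_j)/h_j$ is within $\tau/(2n)$ of $a$. It follows that
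\[
t_{k+1}\le\dots\le t_{n+1}\le a-\tau .
\]
By \eqref{eq:pool}, the numbers $\lambda_{k+1},\dots,\lambda_{n+1}$ have a common value $\lambda\le(a-\tau)_+$. By \eqref{eq:gradG}, $\partial_jG(w)=-\lambda b_j$ for all $j\ge k+1$.
\end{proof}

Next we define the random part of the loss for the class $\cO_2$. Let $e_0,\dots,e_M$ be the coordinate vectors of $\R^{M+1}$, and let $\eta>0$. For $1\le i\le M$, put
\[
H_i(u):=\max\Big\{\langle g,u\rangle-\eta\|g\|_1-\frac{\|g\|^2}{2K}\ :\ \|g\|\le s,\ \ g_i\ge\|g\|\cos\omega\Big\}.
\]
The feasible set is compact and convex. So $H_i$ is convex and $K$-smooth, and $\nabla H_i(u)$ belongs to the feasible set.

\begin{lemma}\label{lem:cone}
Let $g=\nabla H_i(u)$. If $\|u\|\le\eta$, then $g=0$. If $\|u-u'\|\le\eta$, where $u'$ is supported on a set $I$ with $i\notin I$ and $|I|<n$, then $g$ is supported on $I\cup\{i\}$ and
\[
\|g\|\ge\min\big\{s,\ K\big(\|u'\|\sin\omega-2\eta\sqrt n\big)\big\}.
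\]
\end{lemma}

\begin{proof}
Let $\psi(g)=\langle g,u\rangle-\eta\|g\|_1$. If $\|u\|\le\eta$, then $\psi\le0$, so the maximizer is $0$.

In the second case, $|u_l|\le\eta$ for $l\notin I\cup\{i\}$. Replacing a nonzero $g_l$ by zero would then preserve feasibility and strictly increase the objective. This proves the claim about the support.

Let $\psi_*$ be the maximum of $\psi$ over unit vectors $v$ with $v_i\ge\cos\omega$. Since $\psi$ is positively homogeneous, $\|g\|=\min\{s,K(\psi_*)_+\}$. We may assume $u'\ne0$. The vector $v=e_i\cos\omega+(u'/\|u'\|)\sin\omega$ is admissible and has at most $n$ nonzero entries. Hence $\psi_*\ge\|u'\|\sin\omega-\eta-\eta\sqrt n$.
\end{proof}

\subsection{Hiding the construction}

To handle arbitrary methods, we use a random rotation as in \cite{WS16} and compress distant queries as in \cite{CDHS20}. For $B>0$, let
\[
\chi(x)=x\quad\text{if }\|x\|\le B,\qquad\qquad
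\chi(x)=\Big(\frac{2B}{\|x\|}-\frac{B^2}{\|x\|^2}\Big)x\quad\text{if }\|x\|>B .
\]
Then $\|\chi\|\le2B$. We write $J(x)$ for the Jacobian of $\chi$, which is symmetric.

\begin{lemma}\label{lem:cutoff}
Let $\Psi:\R^d\to\R$ be convex and $K$-smooth, with $\|\nabla\Psi\|\le\iota B/10$. Then the function $x\mapsto m\big(\frac12\|x\|^2+\Psi(\chi(x))\big)$ belongs to $\Sml$.
\end{lemma}

\begin{proof}
Let $t=\|x\|>B$ and $c(t)=2B/t-B^2/t^2$. The eigenvalues of $J(x)$ are $B^2/t^2$ and $c(t)$. Both lie in $(0,1]$ and tend to $1$ as $t\downarrow B$. So $\chi$ is continuously differentiable and $1$-Lipschitz. Outside the ball, its second derivative in a unit direction has norm at most $3|c'(t)|+t|c''(t)|\le6/B+4/B$. Therefore, for all $x,x'$,
\[
\|\chi(x')-\chi(x)-J(x)(x'-x)\|\le5\|x'-x\|^2/B .
\]
The first-order Taylor remainder of $\Psi\circ\chi$ from $x$ to $x'$ is a sum of two terms. One is the remainder of $\Psi$ from $\chi(x)$ to $\chi(x')$, which lies in $[0,\frac K2\|x'-x\|^2]$. The other is the inner product of $\nabla\Psi(\chi(x))$ with the vector just estimated, and has absolute value at most $\frac\iota2\|x'-x\|^2$. The claim follows from $m(1-\iota)=\mu$ and $m(1+K+\iota)=L$.
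\end{proof}

\begin{lemma}\label{lem:span}
Let $U$ be a uniformly random $d\times p$ matrix with orthonormal columns, let $\zeta$ be a random element independent of $U$, and fix $z_0\in\R^p$. For $1\le k\le N+1$, suppose that
\begin{itemize}
\item $\bar y_k\in\R^d$ is a measurable function of $(\zeta,Uz_0,\dots,Uz_{k-1})$, with $\|\bar y_k\|\le2B$;
\item $z_k\in\R^p$ is a measurable function of $(\zeta,U^T\bar y_k)$.
\end{itemize}
Let $Z_k=\spn(z_0,\dots,z_k)$ and $0<\eta\le B$. If $d\ge160(N+1)p\,(B/\eta)^2$, then with probability at least $9/10$,
\begin{equation}\label{eq:span}
\dist(U^T\bar y_k,Z_{k-1})\le\eta\qquad\text{for all }1\le k\le N+1 .
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\zeta$. View $\R^p$ as a subspace of $\R^d$, with orthogonal projection $\Pi$. Realize $U$ as the restriction of a Haar orthogonal matrix $O$, so that $U^T=\Pi O^T$. We reveal $O$ gradually. Each time, we reveal $Ov$ or $O^Tv$ for a vector $v$ determined by what is already known. By invariance of the Haar measure, $O$ remains conditionally uniform among the orthogonal matrices consistent with the revealed values.

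First reveal $Oz_0$. At the start of round $k$, $O$ is known on
\[
\mathcal V_k=\spn(z_0,\dots,z_{k-1},\xi_1,\dots,\xi_{k-1}),
\]
and $\bar y_k$ is determined. Choose a unit vector $v_k\perp O\mathcal V_k$ such that $\bar y_k\in O\mathcal V_k+\R v_k$, and reveal $\xi_k=O^Tv_k$. This determines $O^T\bar y_k$, and hence $z_k$. End the round by revealing $Oz_k$.

The vectors $\xi_k$ are orthonormal. Each is conditionally uniform on the unit sphere of $\mathcal V_k^\perp$, a space of dimension at least $d/2$. So $\E\|\Pi\xi_k\|^2\le2p/d$. By Markov's inequality, with probability at least $9/10$,
\[
\beta^2:=\sum_k\|\Pi\xi_k\|^2\le\frac{20(N+1)p}d\le\frac{\eta^2}{8B^2}\le\frac12 .
\]
Write $O^T\bar y_k=z+\xi$, with $z\in Z_{k-1}$ and $\xi\in\spn(\xi_1,\dots,\xi_k)$. By Cauchy--Schwarz, $\|\Pi\xi\|\le\beta\|\xi\|$. Since $z\in\R^p$, we also have $4B^2\ge\|\xi-\Pi\xi\|^2\ge\|\xi\|^2/2$. Thus $\|U^T\bar y_k-z\|=\|\Pi\xi\|\le\sqrt8\,B\beta\le\eta$.
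\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{Step 1: the problems.}
Let $n=N+1$ and $M=5n^2$. Write points of $\R^p=\R^n\times\R^{M+1}$ as $(w,u)$, and note that $p\le7n^2$. Choose $b_0$ so that $b_n=25\Lambda$, and set
\[
\tau=\frac R{12\|b\|},\qquad \eta=\frac{\tau\varepsilon}{5n\sqrt\kappa},\qquad B=\frac{20\sqrt\kappa\,\|b\|}\iota .
\]
By \eqref{eq:hyp} and $\Phi_N\ge2/R$, we have $\varepsilon\le R/40$. Our choice of $\eta$ satisfies the hypothesis of Lemma \ref{lem:chain}(c). Since $\varepsilon\le1/\Phi_N$, it also satisfies
\begin{equation}\label{eq:eta}
\eta\le\varepsilon,\qquad 3\eta\le\tau/\Phi_N,\qquad 2\eta\sqrt n\le(\tau/\Phi_N)\sin\omega .
\end{equation}
Moreover $\|b\|^2\le625\,n\Lambda^2\rho^{-2N}$, so
\[
\frac B\eta=\frac{1200\,\kappa n\|b\|^2}{\iota R\varepsilon}\le18750\,\iota^{-1}\kappa n^2(\Lambda/\varepsilon)^2\rho^{-2N}.
\]
As $160\cdot7\cdot18750^2<10^{12}$, the dimension condition of Lemma \ref{lem:span} follows from \eqref{eq:hyp}.

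For a $d\times p$ matrix $U$ with orthonormal columns, define the oracle
\begin{equation}\label{eq:oracle}
\hat\nabla f(x,\theta)=m\Big(x+J(x)\,U\big(\nabla G(w),\,g(u,\theta)\big)\Big),\qquad (w,u)=U^T\chi(x),
\end{equation}
where $g$ depends on the class.
\begin{itemize}
\item For $\cO_1$, the sample $\theta$ is a uniform index $i\in\{1,\dots,M\}$ together with an independent uniform sign, and
\[
g(u,\theta)=\pm s\min\{1,(\|u\|/\eta-1)_+\}\,e_i .
\]
The oracle is unbiased for $f(x)=m(\frac12\|x\|^2+G(w))$.
\item For $\cO_2$, the sample $\theta$ is a uniform index $i\in\{1,\dots,M\}$, and $g(u,\theta)=\nabla H_i(u)$. The oracle is the gradient of $\ell(x,i)=m(\frac12\|x\|^2+G(w)+H_i(u))$, and $f$ is the average of these losses.
\end{itemize}
In both cases $\|g\|\le s$, so the random part of \eqref{eq:oracle} has norm at most $ms=\sigma$. This gives (H2). Next, $s\le\Lambda\le\|b\|$, so $\|\nabla G\|+s\le2\sqrt\kappa\|b\|=\iota B/10$. Lemma \ref{lem:cutoff} now shows that the problems belong to the stated classes. Note also that $g(u,\theta)=0$ whenever $\|u\|\le\eta$.

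Let $\bar x=U(b,0)$. By Lemma \ref{lem:chain}(b),
\begin{equation}\label{eq:min}
\|\bar x-x_*\|\le\|\nabla f(\bar x)\|/\mu\le6\tau\|b\|,
\end{equation}
and the right side equals $R/2$. We run the method from $x_0=Uz_0$ for two choices of $z_0$:
\[
z_0=(b,0)\quad\text{(the \emph{clean} run)},\qquad\qquad z_0=(b,\tfrac R2e_0)\quad\text{(the \emph{marked} run)}.
\]
Both initial points are within distance $R$ of $x_*$.

\paragraph{Step 2: a good event.}
Suppose that some method with $N$ queries is $(R,r,\varepsilon)$-mixing. Draw $U$ uniformly, independently of the seed and the samples. In either run, put $\bar y_k=\chi(y_k)$, and let $z_k=(\nabla G(w),g(u,\theta_k))$ with $(w,u)=U^T\bar y_k$. By \eqref{eq:oracle}, the $k$-th answer is a function of $y_k$ and $Uz_k$. So Lemma \ref{lem:span} applies, with $\zeta$ consisting of the seed and the samples.

Call a run \emph{good} if the following three events occur.
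\begin{itemize}
\item[(1)] The estimate \eqref{eq:span} holds.
\item[(2)] The sampled indices $i_1,\dots,i_N$ are distinct.
\item[(3)] $\|y_{N+1}-\bar x\|\le10\Lambda$.
\end{itemize}
Each of them fails with probability at most $1/10$. For (2), this is because $\binom N2\le M/10$. For (3), it is Markov's inequality, since mixing gives $\E\|y_{N+1}-\bar x\|\le\varepsilon+r+R/2\le\Lambda$ for every $U$. Each run is therefore good with probability at least $7/10$. In a good run $\|y_{N+1}\|\le2\|b\|\le B$, so $\bar y_{N+1}=y_{N+1}$.

Let $u(x)$ denote the second component of $U^Tx$.

\paragraph{Step 3: the clean run.}
Consider a good clean run. If every vector of $Z_{k-1}$ has zero second component, then \eqref{eq:span} gives $\|u(\bar y_k)\|\le\eta$. So $z_k$ has zero second component as well. By induction,
\begin{equation}\label{eq:clean}
\|u(y_{N+1})\|\le\eta\le\varepsilon .
\end{equation}

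\paragraph{Step 4: the marked run.}
Consider a good marked run, and let $I_k=\{0,i_1,\dots,i_k\}$. We claim that for $0\le k\le N$ there is a vector $\phi_k\in\R^{M+1}$, supported on $I_k$ and with $\|\phi_k\|\le\Phi_k$, such that
\begin{equation}\label{eq:inv}
w\in\R b+V_k,\qquad u\text{ is supported on }I_k,\qquad \frac{w_n}{b_n}=\langle\phi_k,u\rangle\qquad\text{for all }(w,u)\in Z_k .
\end{equation}
The last identity says that no vector available to the method reaches the end of the chain without having a second component.

For $k=0$, take $\phi_0=(2/R)e_0$. Now let $1\le k\le N$, assume the claim for $k-1$, and write $i=i_k\notin I_{k-1}$. By \eqref{eq:span}, the point $(w,u)=U^T\bar y_k$ is within $\eta$ of some $(w',u')\in Z_{k-1}$. We have $w'\in ab+V_{k-1}$, where
\[
a=w'_n/b_n\le\Phi_{k-1}\|u'\| .
\]
By Lemma \ref{lem:chain}(c), $z_k=(-\lambda b+v,\,g)$, with $v\in V_k$, $g=g(u,\theta_k)$ and $\lambda\in[0,1]$. The same lemma gives
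\begin{equation}\label{eq:trigger}
\lambda>0\quad\Longrightarrow\quad\|u'\|\ge(\lambda+\tau)/\Phi_{k-1}.
\end{equation}
The vector $g$ is supported on $I_k$, by definition for $\cO_1$ and by Lemma \ref{lem:cone} for $\cO_2$. So the first two conditions in \eqref{eq:inv} hold.

For the third condition, we look for $\phi_k=\phi_{k-1}+c\,e_i$. Since $i\notin I_{k-1}$, the identity on $Z_{k-1}$ is preserved for every $c$, and $\|\phi_k\|^2=\|\phi_{k-1}\|^2+c^2$. Since $k<n$, we have $v_n=0$. It remains to find $c$ such that
\begin{equation}\label{eq:c}
\langle\phi_{k-1},g\rangle+c\,g_i=-\lambda,\qquad c^2\le\Phi_k^2-\Phi_{k-1}^2 .
\end{equation}

\emph{The class $\cO_1$.} Here $\langle\phi_{k-1},g\rangle=0$. If $\lambda=0$, take $c=0$. If $\lambda>0$, then \eqref{eq:trigger} and \eqref{eq:eta} give $\|u\|\ge2\eta$, so $|g_i|=s$. Then $c=-\lambda/g_i$ satisfies $c^2\le1/s^2\le4\mu^2/\sigma^2$, as required.

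\emph{The class $\cO_2$.} Lemma \ref{lem:cone}, \eqref{eq:trigger} and \eqref{eq:eta} give
\[
\|g\|\ge\min\big\{s,\ \lambda K\sin\omega/\Phi_{k-1}\big\},
\]
which is also trivially true when $\lambda=0$. If $g=0$, then $\lambda=0$, and we take $c=0$. Otherwise $g_i\ge\|g\|\cos\omega>0$, and the equation in \eqref{eq:c} determines $c$. Put $\Gamma=\max\{\Phi_{k-1},K\sin\omega/s\}$. Since $\lambda\le1$, we have $\lambda/\|g\|\le\Gamma/(K\sin\omega)$. Since $\phi_{k-1}\perp e_i$, we have $|\langle\phi_{k-1},g\rangle|\le\Gamma\|g\|\sin\omega$. Therefore
\[
|c|\le\frac\Gamma{\cos\omega}\Big(\frac1{K\sin\omega}+\sin\omega\Big).
\]
Furthermore, $(K\sin\omega/s)^2\le Km^2/\sigma^2\le2\mu L/\sigma^2$. By \eqref{eq:angle} and \eqref{eq:Phi},
\[
c^2\le(q^{-2}-1)\big(\Phi_{k-1}^2+2\mu L/\sigma^2\big)=\Phi_k^2-\Phi_{k-1}^2 .
\]
This proves the claim for both classes.

Now $U^Ty_{N+1}$ is within $\eta$ of some $(w',u')\in Z_N$. By event (3), $w'_n\ge b_n-10\Lambda-\eta\ge b_n/2$. Hence \eqref{eq:inv} and \eqref{eq:hyp} give $\|u'\|\ge1/(2\Phi_N)\ge10\varepsilon$, and so
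\begin{equation}\label{eq:marked}
\|u(y_{N+1})\|\ge9\varepsilon .
\end{equation}

\paragraph{Step 5: conclusion.}
For each $U$, the function $\varphi_U(x)=\min\{\|u(x)\|,9\varepsilon\}$ is $1$-Lipschitz. For each $U$, the two output laws are within $\varepsilon$ of the same $\pi$ in $\W_1$. So the expectations of $\varphi_U(y_{N+1})$ in the two runs differ by at most $2\varepsilon$, and this remains true after averaging over $U$. However, by \eqref{eq:marked} the average is at least $0.7\cdot9\varepsilon=6.3\varepsilon$ in the marked run. By \eqref{eq:clean} it is at most $\varepsilon+0.3\cdot9\varepsilon=3.7\varepsilon$ in the clean run. This is a contradiction. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:free}]
The dimension condition in \eqref{eq:hyp} holds for large $d$, so $\varepsilon>1/(20\Phi_N)$ for every admissible $\iota$. For $\cO_1$ we have $\Phi_N\le\sqrt8/\min\{R,\sigma/(\mu\sqrt N)\}$. For $\cO_2$ we have $\Phi_N\le\sqrt6\,q^{-N}/\min\{R,r_{GD}\}$, and we let $\iota\to0$.
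\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:prefactor}]
Fix an admissible $\iota$ and $t\in(0,1)$. Take
\[
N=\Big\lfloor\frac{t\log d}{4\log(1/(q\rho))}\Big\rfloor,\qquad \varepsilon=\frac1{50}\min\{R,r_{GD}\}\,q^N\le\frac1{20\Phi_N}.
\]
The dimension required in \eqref{eq:hyp} is at most a constant, independent of $d$, times $d^t\log^7d$. So Theorem \ref{thm:lower} applies for large $d$ and gives $A_d\varrho^N>\varepsilon$. Hence
\[
\liminf_{d\to\infty}\frac{\log A_d}{\log d}\ge\frac{t\log(q/\varrho)}{4\log(1/(q\rho))}.
\]
Let $t\to1$ and $\iota\to0$.
\end{proof}

\section{Proofs of Results in Section \ref{sec:minimax}}

Throughout this section $r=r_{AG}$, and the constant $C$ of Theorem \ref{thm:minimax} is taken large enough.

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:minimax}]
Since $r\le R$, Theorem \ref{thm:restart} gives a mixing method with at most $T+8\sqrt\kappa\log(3R/\varepsilon)=O(\sqrt\kappa\log d)$ queries. Proposition \ref{prop:known}(i), with $\delta=\varepsilon$ and $\pi$ the point mass at $x_*$, gives $O(\sqrt\kappa\log(R/\varepsilon)+Q_1)$ queries. This settles $\cO_1$. It also settles $\cO_2$ when $\varepsilon\ge r_{GD}$, because then $Q_1\le2Q_2$.

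If $\varepsilon<r_{GD}$, use Proposition \ref{prop:known}(i) with $\delta=r_{GD}$, at a cost of $O(\sqrt\kappa\log(R/\varepsilon)+\kappa)$. The resulting law is within $2r_{GD}$ of the stationary law of SGD in $\W_2$. By Proposition \ref{prop:known}(ii), a further $\lceil\frac\kappa2\log(2r_{GD}/\varepsilon)\rceil$ steps of SGD reduce this distance to $\varepsilon$. Since $Q_2\ge\kappa\log(2r_{GD}/\varepsilon)\ge\kappa\log2$, the total is $O(\sqrt\kappa\log(R/\varepsilon)+Q_2)$.
\end{proof}

For the lower bounds we take $\iota=1/5$. Since $\kappa\ge2$, we then have $K\ge\kappa/5$, and
\begin{equation}\label{eq:logs}
\frac1{\sqrt\kappa}\le\log\frac1\rho\le\frac{20}{\sqrt\kappa},\qquad\qquad\log\frac1q\le\frac{10}\kappa .
\end{equation}
We also need the classical noiseless lower bound \cite{Nes04,WS16}. We derive the form that we use from the lemmas above.

\begin{lemma}\label{lem:classical}
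Under the hypotheses of Theorem \ref{thm:minimax}, a method with $N$ queries that is $(R,r,\varepsilon)$-mixing on $\cO_2$ satisfies $\rho^NR<20(r+\varepsilon)$.
\end{lemma}

\begin{proof}
Suppose not. Then $\rho^{-N}\le R/\varepsilon$, and $N\le\sqrt\kappa\log(R/\varepsilon)$. Use the exact gradient of $f(x)=m(\frac12\|x\|^2+G(U^T\chi(x)))$, with $U$ uniformly random and
\[
p=n=2N,\quad\|b\|=\frac R2,\quad\tau=\frac\varepsilon{3R},\quad\eta=\frac{\tau(1-\rho)b_n}{4n}\le\varepsilon,\quad B=100\sqrt\kappa\,\|b\| .
\]
This problem is in $\cO_2$ by Lemma \ref{lem:cutoff}. As in \eqref{eq:min}, $\|Ub-x_*\|\le\varepsilon$. So the initial point $x_0=0$ is within distance $R$ of $x_*$.

Since $b_n\ge\rho^n\|b\|/\sqrt n$, we have $B/\eta\le1200\,\kappa n^{3/2}(R/\varepsilon)^3$. Thus Lemma \ref{lem:span} applies with $z_0=0$. On the event \eqref{eq:span}, Lemma \ref{lem:chain}(c) with $a=0$ shows by induction that $Z_k\subset V_k$ for $k\le N$. Moreover,
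\[
\dist(b,V_N)=\frac{\rho^N\|b\|}{\sqrt{1+\rho^{2N}}}\ge\frac{\rho^NR}3 .
\]
On this event we therefore have $\|y_{N+1}-Ub\|\ge\rho^NR/3-\varepsilon$ if $\|y_{N+1}\|\le B$. The same inequality is obvious if $\|y_{N+1}\|>B$. Hence
\[
\E\|y_{N+1}-x_*\|\ge\tfrac9{10}\big(6(r+\varepsilon)-2\varepsilon\big)>r+\varepsilon,
\]
which contradicts mixing.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:minimax}]
Let $N=N_j^*$. We may assume that $N\le\frac1{160}\sqrt\kappa\log d$, since otherwise we are done. Then $\rho^{-4N}\le\sqrt d$ by \eqref{eq:logs}. Also $\Lambda\le3\kappa R$, because $\sigma/\mu=\kappa^{1/4}r/2$. So the product of the other factors in the dimension condition of \eqref{eq:hyp} is at most $\sqrt d$ when $C$ is large. Theorem \ref{thm:lower} then forces $\Phi_N>1/(20\varepsilon)$. Since $R\ge C\varepsilon$,
\[
\Phi_N^2-\frac4{R^2}\ge\frac1{800\,\varepsilon^2}.
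\]
For $\cO_1$ this reads $N\ge Q_1/3200$. For $\cO_2$ we use $4/R^2\le4/r^2\le\mu L/\sigma^2$, and obtain
\[
q^{-2N}\ge1+\frac{\sigma^2}{2400\,\mu L\varepsilon^2}.
\]
By \eqref{eq:logs} and the concavity of the logarithm, $N\ge Q_2/48000$. As $Q_1\ge Q_2$, this last bound holds for both classes.

The function $t\mapsto t\log(1+Q_1/t)$ is increasing. Comparing $t=\kappa$ with $t=\sqrt\kappa$ gives
\[
Q_2\ge\sqrt\kappa\log\Big(1+\frac{r^2}{4\varepsilon^2}\Big)\ge\sqrt\kappa\log\frac{r+\varepsilon}{2\varepsilon}.
\]
Lemma \ref{lem:classical} and \eqref{eq:logs} give $20N\ge\sqrt\kappa\log\frac R{20(r+\varepsilon)}$. Adding the two estimates,
\[
48020\,N\ge\sqrt\kappa\log\frac R{40\varepsilon}\ge\frac12\sqrt\kappa\log\frac R\varepsilon .
\]
Together with $N\ge Q_j/48000$, this completes the proof.
\end{proof}

\end{document}
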